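# Table Lookup Is Nearly Optimal for First-Order Smoothness under Every Known Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplest memory-based learning system cuts the input space into cells before seeing the target function and stores one number per cell. We determine how much any other method can gain over such a table. We consider real-valued functions of oscillation at most 1, expected absolute error, and an arbitrary input distribution known to the learners. The function class may be any class defined by convex, monotone constraints on the differences $|f(x)-f(y)|$ that is totally bounded in $L_1$ up to constants.

Suppose that some learner attains error $\epsilon$ using $m$ adaptive queries, or using hypotheses of pseudo-dimension $m$. Our main result is that a randomized table with $O(m)$ cells then attains error $O(\epsilon\log m\log\frac1\epsilon)$. For Lipschitz functions on a Euclidean or Hilbert space the error is $O(\epsilon\sqrt{\log m})$. The constants are absolute, and both factors are attained by examples. The same upper bounds hold for regression with Gaussian noise. The tables are Voronoi systems in a metric built from the functions of the class. Our bounds count cells and examples, and do not bound the cost of finding or describing the encoder.

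**Keywords:** Memory-based learning, quantization, pseudo-dimension, minimax regression, clustering, receptive fields.

## 1 MOTIVATION

This paper compares table lookup with all other ways of learning a smooth function. A table has an *encoder*, which sends each input to one of $s$ memory locations, and it answers with the number stored at that location. The encoder does not depend on the target function, so training consists only of filling in the table.

Lin and Vitter [16], starting from the motor control model of Albus [2], gave a PAC theory of such systems. They showed that the *quantization number* of the input distribution, which can be far below the covering number of the input space, bounds the memory needed for Lipschitz functions. They proposed it as a measure of the optimal memory requirement. They also remarked that tables are in general weaker than neural nets, and they asked for a theory of functions whose smoothness varies from place to place. For that purpose they suggested measuring the distance between two inputs by the difference between their function values. Their work leaves three questions:

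1. For a given input distribution, what determines the memory and the number of examples that are really necessary?
2. On smooth functions, how much can a neural net, or any other learner, gain over a table?
3. What happens when the smoothness varies in an unknown way?

We answer these questions for absolute error, for a known distribution, and for smoothness expressed through first differences (Definition 2). The governing quantity is a quantization error, taken in the worst metric of the form $D(x,y)=\mathbf E\,|f(x)-f(y)|$, where $f$ is a random member of the class. Clustering in such metrics gives tables that no learner can beat by more than the factors in Table 1.

| Function class | Cells | Error of the table | Factor attained in |
|---|---|---|---|
| any difference class | $O(m)$ | $O(\epsilon\log m\log\frac1\epsilon)$ | Theorem 3, with $\epsilon=m^{-\Theta(1)}$ |
| Lipschitz, Euclidean inputs | $O(m)$ | $O(\epsilon\sqrt{\log m})$ | Theorem 4 |

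Table 1: Guarantees for a randomized table when some learner of complexity $m$ has error $\epsilon$. The constants do not depend on the class, the distribution, or the dimension.

Histograms and nearest-neighbor rules are known to attain optimal rates for Lipschitz functions in fixed dimension (Stone [23]; Györfi et al. [10]) and under doubling conditions (Kpotufe [12]), with constants that depend on the dimension. Recent results in high dimension treat Gaussian, log-concave, or product distributions (Adcock, Griebel, and Maier [1]; Bizeul and Klartag [7]; Liu [17]). For arbitrary distributions, Dereich, Müller-Gronbach, and Ritter [8] bound the randomized integration error from above by quantization errors and from below by their increments, and the two bounds can be far apart. For general convex classes, comparisons between simple algorithms and adaptive randomized ones lose a power of $m$ (Krieg, Novak, and Ullrich [13]). The closest relatives of our results are the higher-order Cheeger inequalities (Lee, Oveis Gharan, and Trevisan [15]; Louis et al. [18]), which turn many smooth functions on a graph into many disjointly supported ones.

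Section 2 sets up the model, and Section 3 builds the encoders. Section 4 contains the main idea: when clustering in the metric $D$ is expensive, random receptive fields produce a family of functions that is hard for every learner. Section 5 derives the main theorems. Section 6 shows that the factors are sharp and that knowledge of the distribution cannot be dropped. Section 7 lists open problems.

## 2 THE LEARNING MODEL

Let $P$ be a probability measure on an input space $X$. All functions are real-valued and measurable. We write $\|f\|_1=\int|f|\,dP$ and $\Delta f(x,y)=|f(x)-f(y)|$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Metrics may vanish on distinct points, and $B_d(x,r)$ is the open ball in the metric $d$.

### 2.1 SMOOTH FUNCTIONS

**Definition 1** A *prior* $\nu$ on a class $\mathcal F$ is a finitely supported probability measure on $\mathcal F$. Its mean is $\bar f_\nu=\mathbf E_{f\sim\nu}f$, and its *task metric* is $D_\nu=\mathbf E_{f\sim\nu}\Delta f$.

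**Definition 2** A nonempty class $\mathcal F$ is a *difference class* if:

(a) $\Delta f\le1$ for every $f\in\mathcal F$;

(b) $(\bar f_\nu+g)/2\in\mathcal F$ whenever $\nu$ is a prior and $\Delta g\le D_\nu$;

(c) the set $\{f-\int f\,dP: f\in\mathcal F\}$ is totally bounded in $L_1(P)$.

Since $\Delta((\bar f_\nu+g)/2)\le D_\nu$, condition (b) holds for every class defined by (a) and constraints $\Phi(\Delta f)\le1$, where each functional $\Phi$ is convex and nondecreasing. Such constraints include:

- Lipschitz and Hölder conditions in any metric;
- Haussler's condition of being Lipschitz on the average [11], with a fixed bound;
- a bound on the average local slope (Ashlagi, Gottlieb, and Kontorovich [4]);
- a bound on the total variation or the $p$-energy over a weighted graph.

The last three allow the rough regions of the target to lie anywhere. Condition (c) is automatic when $X$ is finite. It also holds for Lipschitz functions on a separable metric space, because finitely many sets of small diameter cover most of the mass.

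**Definition 3** Let $X$ be a subset of a separable Hilbert space and let $P$ be a Borel measure. The *Euclidean Lipschitz class* $\mathrm{Lip}(X)$ consists of all $f$ with $\Delta f(x,y)\le\min\{1,|x-y|\}$.

### 2.2 TABLES AND THEIR COMPETITORS

**Definition 4** An *encoder of size $s$* is a measurable map $\gamma:X\to\{1,\dots,s\}$. Its fibers are its *cells*. Draw $\mathbf x$ from $P$, and draw $\mathbf x'$ from $P$ conditioned on the cell of $\mathbf x$. The *distortion* of $\gamma$ on $f$ is
$$\ell(\gamma,f)=\mathbf E\,\Delta f(\mathbf x,\mathbf x').$$
A *randomized encoder* is a finitely supported distribution on encoders. The *table error* $T_s$ is the infimum of $\sup_{f\in\mathcal F}\mathbf E_\gamma\,\ell(\gamma,f)$ over randomized encoders of size $s$.

Thus $\ell(\gamma,f)$ is the expected error when each location stores the value of $f$ at one random point of its cell.

A class $\mathcal H$ has *pseudo-dimension* at most $m$ if the sets $\{(x,v):h(x)>v\}$, for $h\in\mathcal H$, have VC dimension at most $m$. Linear spaces of dimension $m$ and classes of $2^m$ functions are examples.

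**Definition 5** A *learner of complexity $m$* knows $P$ and $\mathcal F$, may be randomized, and is of one of two kinds.

- A *query learner* evaluates $f$ exactly at $m$ adaptively chosen points and outputs any function $h$. Its error is $\|f-h\|_1$.
- A *representation learner* chooses a class $\mathcal H$ of pseudo-dimension at most $m$ without seeing $f$. Its error is $\inf_{h\in\mathcal H}\|f-h\|_1$.

Let $R_m$ be the infimum, over learners of both kinds, of the worst expected error on $\mathcal F$.

The first kind includes every learner that uses $m$ random examples. The second kind, modeled on Maiorov and Ratsaby [19], includes every neural architecture of pseudo-dimension $m$ with perfect training. Clearly $R_m\le T_m$.

**Definition 6** A *noisy example* is a pair $(\mathbf x,f(\mathbf x)+\xi)$, where $\mathbf x\sim P$ and $\xi$ is an independent standard Gaussian. Let $R^{\rm noise}_m$ be the infimum of $\sup_{f\in\mathcal F}\mathbf E\|f-h\|_1$ over all estimators $h$ that know $P$ and $\mathcal F$ and use $m$ independent noisy examples.

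## 3 VORONOI ENCODERS IN TASK METRICS

### 3.1 REDUCTION TO ONE PRIOR

**Lemma 1** *Let $\mathcal E$ be a set of encoders and let $\pi:\mathcal E\to[0,\infty)$. Suppose that for every prior $\nu$ some $\gamma\in\mathcal E$ satisfies $\mathbf E_{f\sim\nu}\ell(\gamma,f)+\pi(\gamma)\le a$. Then for every $\eta>0$ there is a randomized encoder supported on $\mathcal E$ such that $\mathbf E_\gamma[\ell(\gamma,f)+\pi(\gamma)]\le a+\eta$ for all $f\in\mathcal F$.*

*Proof:* The function $\ell(\gamma,\cdot)$ ignores additive constants and is 2-Lipschitz in $L_1(P)$. By condition (c) it suffices to treat a finite net $f_1,\dots,f_J\in\mathcal F$.

Consider the convex hull of the vectors $(\ell(\gamma,f_j)+\pi(\gamma))_{j\le J}$, for $\gamma\in\mathcal E$. Suppose that it misses the set $\{v: v_j<a+\eta\text{ for all }j\}$. A separating hyperplane then has nonnegative coefficients. After normalization they form a prior under which every encoder costs at least $a+\eta$, a contradiction. □

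Define the *task quantization error* by
$$V_s=\sup_\nu\ \inf_{U\subseteq X,\ |U|\le s}\ \int D_\nu(x,U)\,dP(x).$$
By the triangle inequality, the Voronoi encoder of $U$ in the metric $D_\nu$ has average distortion at most $2\int D_\nu(x,U)\,dP$. Conversely, any encoder yields a set $U$ by drawing one random point from each cell. With Lemma 1 this gives
$$V_s\le T_s\le 2V_s.\tag{1}$$

### 3.2 CLUSTERING WITH LOCAL RADII

Fix a prior $\nu$ and write $D=D_\nu$. Fix $\alpha\in\{1,2\}$ and $0<\lambda\le1$. Let $\rho(x)$ be the unique solution of
$$\int\bigl(\rho(x)-D(x,y)\bigr)_+^{\alpha}\,dP(y)=\lambda,$$
and let $\bar\rho=\int\rho\,dP$. For $\alpha=1$ these are the radii of Mettu and Plaxton [21], whose sum estimates the cost of facility location (Bădoiu et al. [5]).

Since $0\le D\le 1$, we have $\lambda^{1/\alpha}\le\rho\le2$. The triangle inequality gives $\Delta\rho\le D$. It follows from the definition that
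$$\rho(x)^\alpha P\bigl(B_D(x,\rho(x))\bigr)\ge\lambda,\qquad \int_{B_D(x,\rho(x))}\rho^\alpha\,dP\ge\lambda,\tag{2}$$
$$P\bigl(B_D(x,r)\bigr)\le\lambda/r^\alpha\quad\text{for }0<r\le\rho(x)/2.\tag{3}$$
The second inequality in (2) uses $\rho(y)\ge\rho(x)-D(x,y)$. We cluster by a variant of the greedy method of [21].

**Algorithm *TC*** (task clustering):

1. Start with $U=\emptyset$. Call $x$ *covered* if $D(x,u)\le4\rho(x)$ for some $u\in U$.
2. While uncovered points remain, add to $U$ an uncovered point whose radius is at most twice the infimum of the radii of the uncovered points.
3. Output the Voronoi encoder $\gamma$ of $U$ in the metric $D$.

**Lemma 2** *Algorithm TC stops with $|U|\le\lambda^{-1}\int\rho^\alpha dP$, and $\mathbf E_{f\sim\nu}\ell(\gamma,f)\le8\bar\rho$. The cell of each $u\in U$ has mass at least $\lambda/\rho(u)^\alpha$, and $\rho(u)\le5\rho(x)$ for every $x$ in that cell.*

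*Proof:* If $u$ is chosen before $u'$, then $\rho(u)\le2\rho(u')$, and so
$$D(u,u')>4\rho(u')\ge2\max\{\rho(u),\rho(u')\}.$$
Hence the ball $B_D(u,\rho(u))$ lies in the cell of $u$. The bounds on $|U|$ and on the masses follow from (2).

At termination, each $x$ in the cell of $u$ satisfies $D(x,u)\le4\rho(x)$. This gives the bound on the distortion, and also $\rho(u)\le\rho(x)+D(x,u)\le5\rho(x)$. □

## 4 RANDOM RECEPTIVE FIELDS

We now show that no learner can have error much below $\bar\rho$. The usual method is to put independent signs on many disjoint bumps. Bumps that are Lipschitz in $D$ do not suffice. For example, the coordinate functions on $\{0,1\}^k$ generate the normalized Hamming metric, in which all Lipschitz functions are nearly constant under the uniform distribution. We build the bumps from a sample of functions drawn from the prior.

### 4.1 ONE RECEPTIVE FIELD

Fix integers $n\ge K\ge2$ and let $p=2^{-n}$. Draw independent functions $f_K,\dots,f_n$ from $\nu$, and call them the *tasks*. We define a metric $d$ and a factor $\kappa$ in two cases.

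- *General case.* Let $H=1+\sum_{t=K}^n1/t$, and set
$$d=\frac1H\Bigl(D+\sum_{t=K}^n\frac{\Delta f_t}{t}\Bigr),\qquad\kappa=12KH.$$
Then $d$ is the task metric of another prior $\nu'$.
- *Euclidean case*, where $\mathcal F=\mathrm{Lip}(X)$. Set $d(x,y)=|x-y|$ and $\kappa=24\sqrt K$.

In both cases $B_d(x,r/\kappa)\subseteq B_D(x,r)$ for all $r>0$.

In the Euclidean case we use the regularization theorem of Lasry and Lions [14]: *if $f$ is bounded and 1-Lipschitz on a Hilbert space and $b>0$, then there is a differentiable 1-Lipschitz function $g$ with $f-b\le g\le f$ whose gradient is $(1/b)$-Lipschitz.* Each member of $\mathrm{Lip}(X)$ extends to a bounded 1-Lipschitz function on the whole space, so the theorem applies.

The set constructed below is a locality-sensitive filter in the sense of Becker et al. [6]. Its random phases are as in Rahimi and Recht [22]. The weights $1/t$, which let rare large differences count, resemble precision sampling (Andoni, Krauthgamer, and Onak [3]).

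**Lemma 3** *For every $r\ge2K/n$ there is a random set $A\subseteq X$, determined by the tasks and by further independent randomness, such that for all $x,y\in X$:*

(i) $\Pr[x\in A\mid\text{tasks}]=p$;

(ii) $\Pr[B_d(x,r/\kappa)\subseteq A\mid\text{tasks}]\ge p/2$;

(iii) $\Pr[x\in A\text{ and }y\in A]\le p\,e^{-K/96}$ *if* $D(x,y)\ge r$.

*Proof:* Let $b_t=tr/(6K)$. In the general case let $g_t=f_t$. In the Euclidean case let $g_t$ be the regularization of $f_t$ with parameter $b_t$. Draw $\omega_t\in[0,1]$, $\theta_t\in[0,2\pi]$, and $\tau\in[0,1/p]$ uniformly and independently. Define
$$W(x)=\prod_{t=K}^nW_t(x),\qquad W_t(x)=1+\tfrac12\cos\Bigl(\frac{\omega_tg_t(x)}{b_t}+\theta_t\Bigr),\qquad A=\{x:W(x)\ge\tau\}.$$
We have $0<W\le1/p$, and $W(x)$ has mean 1 given the tasks. This proves (i).

For (iii), the probability in question equals $p\,\mathbf E\min\{W(x),W(y)\}$, which is at most $p\prod_t\mathbf E\sqrt{W_t(x)W_t(y)}$. For $a,a'\in[\frac12,\frac32]$ we have
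$$\sqrt{aa'}\le\frac{a+a'}2-\frac{(a-a')^2}{12}.$$
Suppose that $\Delta f_t(x,y)\ge3b_t$. Then $z=\Delta g_t(x,y)/b_t\ge2$, and averaging over $\theta_t$ and $\omega_t$ gives
$$\mathbf E\,(W_t(x)-W_t(y))^2=\frac14\Bigl(1-\frac{\sin z}{z}\Bigr)\ge\frac18 .$$
So the $t$th factor of the product is at most $1-\frac1{96}\Pr_{f\sim\nu}[\Delta f(x,y)\ge3b_t]$. Since $\Delta f\le1\le nr/(2K)$, comparison with an integral gives
$$\sum_{t=K}^n\Pr\Bigl[\Delta f(x,y)\ge\frac{tr}{2K}\Bigr]\ge\frac{2K}r\,\mathbf E\Bigl(\Delta f(x,y)-\frac r2\Bigr)_+\ge K.$$
This proves (iii).

For (ii), fix the tasks, and let $\delta=r/\kappa$ and $B=B_d(x,\delta)$. We must show that $\mathbf E\inf_BW\ge\frac12$. The first two derivatives of $\ln(1+\frac12\cos z)$ are bounded by 1 in absolute value. In the general case, every $y\in B$ therefore satisfies
$$|\ln W(y)-\ln W(x)|\le\sum_t\frac{\Delta f_t(x,y)}{b_t}\le\frac{6KH\delta}{r}=\frac12,$$
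which suffices because $e^{-1/2}>\frac12$.

In the Euclidean case let $S=\sum_tb_t^{-2}\le72K/r^2$, so that $\delta^2S\le\frac18$. The gradient of $\ln W_t$ has norm at most $1/b_t$ and is $(2/b_t^2)$-Lipschitz. Put $Z_t=\nabla\ln W_t(x)$. By Taylor's theorem,
$$\inf_BW\ge W(x)\exp\Bigl(-\delta\Bigl|\sum_tZ_t\Bigr|-\delta^2S\Bigr).$$

Let $\widehat{\mathbf E}$ denote expectation after the law of the pairs $(\omega_t,\theta_t)$ is reweighted by the density $W(x)$. This density is a product, so the vectors $Z_t$ remain independent. Moreover $\widehat{\mathbf E}Z_t=\mathbf E\nabla W_t(x)=0$, and hence $\widehat{\mathbf E}|\sum_tZ_t|\le\sqrt S$. Jensen's inequality now gives
$$\mathbf E\inf_BW\ge\exp(-\delta\sqrt S-\delta^2S)\ge\exp\bigl(-\tfrac1{\sqrt8}-\tfrac18\bigr)>\tfrac12 .\qquad\square$$

### 4.2 A FAMILY OF DISJOINT BUMPS

**Definition 7** A *bump family* in $\mathcal F$ consists of a function $f_0$ and finitely many functions $\varphi_i\ge0$, no two of which are positive at the same point, such that $f_\sigma=f_0+\sum_i\sigma_i\varphi_i$ lies in $\mathcal F$ for all signs $\sigma_i\in\{-1,1\}$.

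**Lemma 4** *Let $N\ge2$ and suppose that $\int\rho^\alpha dP\le\lambda N$. Then $\mathcal F$ contains a bump family with*
$$\int\varphi_i^\alpha\,dP\le\frac{8\lambda}{\kappa^\alpha}\ \text{ for all }i,\qquad\sum_i\int\varphi_i\,dP\ge\frac{\bar\rho}{10^4\kappa}.$$
*Here $24\le\kappa\le C\log N\log(4/\bar\rho)$ in the general case, and $24\le\kappa\le C\sqrt{\log N}$ in the Euclidean case.*

*Proof:* Take $K=\lceil96\ln N\rceil$ and $n=\lceil16K/\bar\rho\rceil$. Then $H\le2+\ln(17/\bar\rho)$, which gives the bounds on $\kappa$.

A *scale* is an integer power of two $r\in[\bar\rho/8,1]$. Lemma 3 applies to every scale. Put
$$X_r=\{2r\le\rho<4r\},\qquad X_r^+=\{r<\rho<8r\}.$$
Every point with $\rho\ge\bar\rho/2$ lies in some $X_r$, and every point lies in at most three of the sets $X_r^+$. By Markov's inequality, $P(X_r^+)\le\lambda N/r^\alpha$.

Draw the tasks once. For each scale, draw $1/p$ fields as in Lemma 3, with all fields conditionally independent given the tasks. *Trim* a field $A$ of scale $r$ by setting $A'=A\cap X_r^+$ if this set has mass at most $8\lambda/r^\alpha$, and $A'=\emptyset$ otherwise.

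Fix $x\in X_r$ and a field $A$ of scale $r$. By (3) and parts (i) and (iii) of Lemma 3,
$$\mathbf E\bigl[\mathbf 1_{x\in A}\,P(A\cap X_r^+)\bigr]\le p\,P(B_D(x,r))+\frac pN\,P(X_r^+)\le\frac{2p\lambda}{r^\alpha}.$$
So the probability that $x\in A$ and that $A$ is discarded is at most $p/4$. Also $B_d(x,r/\kappa)\subseteq X_r^+$, because $\Delta\rho\le D$. By part (ii), $B_d(x,r/\kappa)\subseteq A'$ with probability at least $p/4$.

Next consider the other fields whose scales $r'$ satisfy $x\in X_{r'}^+$. Given the tasks, they are independent of $A$, and they all miss $x$ with probability at least $(1-p)^{3/p}\ge1/64$. The resulting events are disjoint for the $1/p$ choices of $A$. Hence, with probability at least $1/256$,
$$\text{a trimmed field of scale }r\text{ contains }B_d(x,r/\kappa)\text{, and no other trimmed field contains }x.\tag{4}$$

List the trimmed fields as $A_i'$, with scales $r_i$, and define
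$$h_i(x)=\min\{r_i/\kappa,\ d(x,X\setminus A_i')\},\qquad\varphi_i=\tfrac14\Bigl(h_i-\max_{j\ne i}h_j\Bigr)_+ .$$
This way of separating supports appears in [8]. Each $\varphi_i$ is $\frac12$-Lipschitz in $d$. If $\varphi_i(x)>0$ and $\varphi_j(y)>0$ with $i\ne j$, then
$$\varphi_i(x)+\varphi_j(y)\le\tfrac14\bigl(h_i(x)-h_j(x)+h_j(y)-h_i(y)\bigr)\le\tfrac12d(x,y).$$
Thus $\Delta(\sum_i\sigma_i\varphi_i)\le d/2$ for all signs.

In the general case, condition (b) applied to $\nu'$ shows that we have a bump family with $f_0=\bar f_{\nu'}/2$. In the Euclidean case we take $f_0=0$, noting that $\varphi_i\le1/96$. The bound on $\int\varphi_i^\alpha\,dP$ holds because $\varphi_i\le r_i/\kappa$ and $\varphi_i$ vanishes outside $A'_i$.

Finally, (4) gives $\mathbf E\sum_i\varphi_i(x)\ge r/(1024\kappa)\ge\rho(x)/(4096\kappa)$ for $x\in X_r$. The points with $\rho\ge\bar\rho/2$ contribute at least $\bar\rho/2$ to $\int\rho\,dP$. So some outcome has $\sum_i\int\varphi_i\,dP\ge\bar\rho/(8192\kappa)$. □

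### 4.3 BUMP FAMILIES ARE HARD TO LEARN

The next lemma collects standard arguments of the Bakhvalov and Assouad type. We use the following consequence of Dudley's entropy bounds [9; 24, Chapter 8]: *if $\mathcal V\subseteq\{-1,1\}^I$ has VC dimension at most $m$, the $w_i$ are real, and the signs $\sigma_i$ are uniform, then*
$$\mathbf E\max_{v\in\mathcal V}\sum_i\sigma_iw_iv_i\le C\Bigl(m\sum_iw_i^2\Bigr)^{1/2}.\tag{5}$$

**Lemma 5** *There is an absolute integer $C_0$ with the following property. Given a bump family, let $w_i=\int\varphi_i\,dP$ and $w=\sum_iw_i$.*

(a) *If $w_i\le w/(C_0m)$ for all $i$, then $R_m\ge w/4$.*

(b) *If $m\int\varphi_i^2\,dP\le1/4$ for all $i$, then $R_m^{\rm noise}\ge w/2$.*

*Proof:* Let $\sigma$ be uniform, and fix the learner's coins.

(a) A query reveals at most one sign, and the unrevealed signs remain uniform. Each unrevealed sign $\sigma_i$ contributes at least $w_i$ to the expected error. A query learner therefore has expected error at least $w-m\max_iw_i\ge w/2$.

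For a representation learner, draw independent points $x_i$ with densities $\varphi_i/w_i$, omitting indices with $w_i=0$. Let $v_i(h)=1$ if $h(x_i)>f_0(x_i)$, and $v_i(h)=-1$ otherwise. If $v_i(h)\ne\sigma_i$, then $|h(x_i)-f_\sigma(x_i)|\ge\varphi_i(x_i)$. Hence
$$\inf_{h\in\mathcal H}\|h-f_\sigma\|_1\ge\frac w2-\frac12\,\mathbf E_{(x_i)}\max_{h\in\mathcal H}\sum_i\sigma_iw_iv_i(h).$$
The vectors $v(h)$ form a set of VC dimension at most $m$, and $\sum_iw_i^2\le w^2/(C_0m)$. By (5), the right side averages at least $w/4$ over $\sigma$ when $C_0$ is large.

(b) Flipping $\sigma_i$ changes the law of the sample by Kullback–Leibler divergence $2m\int\varphi_i^2\,dP\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. The two targets are at distance $2w_i$ on $\{\varphi_i>0\}$, so the average of the two expected errors on that set is at least $w_i/2$. Summing over $i$ completes the proof. □

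## 5 NEARLY OPTIMAL LEARNING BY TABLE LOOKUP

Throughout this section $m\ge2$ and $0<\epsilon\le\frac12$. We put
$$\Gamma=\begin{cases}\sqrt{\log m}&\text{for the class }\mathrm{Lip}(X),\\ \log m\,\log(1/\epsilon)&\text{for a general difference class.}\end{cases}$$

### 5.1 LEARNING FROM EXACT VALUES

**Theorem 1** *For every distribution and every difference class, $R_m\le\epsilon$ implies $T_{Cm}\le C\,\Gamma\epsilon$.*

*Proof:* Let $N=8\cdot10^4C_0m$. By Lemma 1 it suffices to find, for each prior, an encoder of size $N$ with average distortion at most $C\Gamma\epsilon$.

Take $\alpha=1$. The number $\bar\rho$ depends continuously on $\lambda$, and at $\lambda=1$ we have $\bar\rho\le2\le\lambda N$. If $\bar\rho\le\lambda N$ for all $\lambda\in(0,1]$, then Lemma 2 gives encoders of size $N$ with arbitrarily small average distortion, and we are done.

Otherwise choose $\lambda$ with $\bar\rho=\lambda N$. Lemma 2 gives an encoder of size $N$ with average distortion at most $8\bar\rho$. Lemma 4 gives a bump family with
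$$w_i\le\frac{8\lambda}\kappa,\qquad w\ge\frac{\lambda N}{10^4\kappa}.$$
Thus $w_i\le w/(C_0m)$, and Lemma 5(a) yields $\bar\rho\le4\cdot10^4\kappa\epsilon$. If $\bar\rho\le\epsilon$ there is nothing more to prove. If $\bar\rho>\epsilon$, then $\kappa\le C\Gamma$ by Lemma 4. □

This answers the first question of Section 1. By (1), we always have $R_m\le2V_m$, while $R_m\le\epsilon$ implies $V_{Cm}\le C\Gamma\epsilon$. So the task quantization error determines the performance of the best learner, up to a constant factor in complexity and a factor $O(\Gamma)$ in error.

The table can be filled with one query per cell. It can also be filled from $m'$ noiseless random examples: store in each cell the first label that falls in it, and store the first label of the sample in the empty cells. With $s$ cells, the expected mass of the empty cells is at most $s/m'$. Thus $m'=O(m/\epsilon)$ examples suffice for the error bound of Theorem 1.

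We also obtain a converse for the ordinary quantization number.

**Corollary 1** *Let $X\subseteq\mathbb R^k$ have diameter at most 1. If $R_m\le\epsilon$ for $\mathrm{Lip}(X)$, then some set $U$ of at most $Cm$ points satisfies $\int\min_{u\in U}|x-u|\,dP\le C\epsilon\sqrt{k\log m}$.*

*Proof:* For a uniform unit vector $\theta$ we have $\mathbf E|\langle\theta,v\rangle|\ge c|v|/\sqrt k$. Average the guarantee of Theorem 1 over the functions $\langle\theta,\cdot\rangle$. This gives an encoder with $\mathbf E|\mathbf x-\mathbf x'|\le C\epsilon\sqrt{k\log m}$. Now draw one point from each cell. □

### 5.2 LEARNING FROM NOISY EXAMPLES

**Algorithm *LA*** (learning by averaging):

1. Draw an encoder from a fixed randomized encoder.
2. In each location, store the average label of the examples in its cell. If there are none, store the first label of the sample.

**Theorem 2** *For every distribution and every difference class with $R_m^{\rm noise}\le\epsilon$, there is a randomized encoder of size $4m$ for which Algorithm LA, given $m$ noisy examples, has expected error at most $C\,\Gamma\epsilon$ on every $f\in\mathcal F$.*

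*Proof:* Suppose that a cell of mass $a>0$ receives $j$ examples. Given $j$, the stored value differs from the mean of $f$ on the cell by at most $2/\sqrt{j+1}$ in expectation. For $j\ge1$ this holds because a label has variance at most $5/4$, and for $j=0$ it holds because $\Delta f\le1$. Since $\mathbf E[1/(j+1)]\le1/(ma)$, the expected error with encoder $\gamma$ is at most
$$\ell(\gamma,f)+\pi(\gamma),\qquad\text{where }\ \pi(\gamma)=2\sum_{\text{cells }A}\sqrt{P(A)/m}.$$

Fix a prior and run Algorithm *TC* with $\alpha=2$ and $\lambda=1/m$. By Lemma 2 there are at most $4m$ cells, and the cell $A$ of a point $u$ satisfies
$$\sqrt{P(A)/m}\le P(A)\rho(u)\le5\int_A\rho\,dP.$$
Hence $\mathbf E_{f\sim\nu}\ell(\gamma,f)+\pi(\gamma)\le18\bar\rho$.

Lemma 4 with $N=4m$ gives a bump family with $m\int\varphi_i^2\,dP\le8/\kappa^2\le1/4$. Lemma 5(b) then gives $\bar\rho\le2\cdot10^4\kappa\epsilon$. As in Theorem 1, it follows that $\bar\rho\le C\Gamma\epsilon$. Lemma 1 completes the proof. □

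## 6 LIMITS OF TABLE LOOKUP

### 6.1 GENERAL CLASSES AND HIGHER-ORDER SYSTEMS

In a higher-order system an input activates several locations, and the output is a weighted sum of their contents. If the encoder and the weights do not depend on the target, the outputs of a system of size $s$ lie in a linear space of dimension at most $s$. The general factor in Theorem 1 is necessary even for these systems, and even when they have far more memory.

**Theorem 3** *For infinitely many $m$ there is a difference class on a finite space with $R_m\le\epsilon=m^{-1/7+o(1)}$ and the following property. For every random linear space $M$ of dimension at most $2^{m^{1/15}}$, some $f\in\mathcal F$ satisfies*
$$\mathbf E\inf_{h\in M}\|f-h\|_1\ge c\,\epsilon\log m\log(1/\epsilon).$$

*Proof:* Let $q$ be a large integer, $L=\ln q$, and $n=2^{\lfloor\sqrt q\rfloor}$. Let $P$ be uniform on the pairs $(z,y)\in\{1,\dots,q^3\}\times\{0,1\}^n$. Choose numbers $j(z,t)\in\{1,\dots,q\}$, for $t\le n$, with two properties:

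- For $t\ne t'$, the pair $(j(z,t),j(z,t'))$ takes each value for at most a fraction $2/q^2$ of the $z$.
- For each $z$, every value is taken by at least $n/(2q)$ indices $t$.

Independent uniform choices have both properties with high probability, by Chernoff bounds. Let $y^t$ denote $y$ with bit $t$ flipped, and put
$$w_t(f)=\max_{z,y}\ j(z,t)\,|f(z,y)-f(z,y^t)|.$$
Let $\mathcal F$ consist of all $f$ with $\Delta f\le1$ and $\sum_tw_t(f)\le1$. This is a difference class.

*A good representation.* Fix $f\in\mathcal F$, shifted to take values in $[0,1]$. For each $z$ and each $\theta>0$, let
$$a_t=w_t(f)/j(z,t),\qquad p_t=\min\{1,a_t/\theta\}^{3/2}.$$
Let $\theta_z$ be the least $\theta\ge1/(qL)$ with $\sum_tp_t\le L$. Then $\theta_z\le1$.

With $\theta=\theta_z$, keep the Fourier–Walsh coefficients $\hat f(S)$ of $f(z,\cdot)$ for which $\prod_{t\in S}p_t\ge e^{-L}$. Their number is at most $e^L\prod_t(1+p_t)\le q^2$. We have $\sum_{S\ni t}\hat f(S)^2\le a_t^2/4$, and $a_t^2\ln(1/p_t)\le2\theta_z^2p_t$ when $a_t>0$. So the squares of the omitted coefficients sum to at most
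$$\frac1{4L}\sum_{t:\,a_t>0}a_t^2\ln\frac1{p_t}\le\theta_z^2 .$$
The $L_1$ error of the truncation is therefore at most $\mathbf E_z\theta_z$.

For fixed $\theta$, comparison with an integral gives
$$\sum_t\frac1q\sum_{j=1}^q\min\Bigl\{1,\frac{w_t(f)}{j\theta}\Bigr\}^{3/2}\le\mu,\qquad\text{where }\mu=\frac3{q\theta}.$$
The first property of $j(z,t)$ then gives $\mathbf E_z(\sum_tp_t)^2\le2\mu+2\mu^2$. By Markov's inequality,
$$\mathbf E_z\theta_z\le\frac1{qL}+\frac1{L^2}\int_{1/(qL)}^1\Bigl(\frac6{q\theta}+\frac{18}{q^2\theta^2}\Bigr)d\theta\le\frac C{qL}.$$

The kept sets are closed under taking subsets, so they involve at most $q^2$ variables. Round the coefficients to multiples of $q^{-4}$, which adds error at most $q^{-2}$. Each value of $z$ then needs $O(q^4)$ bits. So there is a class $\mathcal H_0$ of $2^{O(q^7)}$ functions that approximates every member of $\mathcal F$, up to an additive constant, within $\epsilon=C/(qL)$.

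The translates of $\mathcal H_0$ by constants produce at most $|\mathcal H_0|(k+1)$ patterns on $k$ points with thresholds. Their pseudo-dimension is therefore at most $m=Cq^7$, and $R_m\le\epsilon$.

*Linear spaces.* We use the rigidity of independent functions (compare Malykhin [20]). The functions $f_t(z,y)=y_t/j(z,t)$ lie in $\mathcal F$. Let $h_1,\dots,h_n$ lie in a space of dimension $s\le n/(200q)$. Fix $z$ and a value $j$, and let $I=\{t:j(z,t)=j\}$, so that $|I|\ge100s$.

Guess $y_t=1$ if $h_t(z,y)>1/(2j)$, and guess $y_t=0$ otherwise. The guesses for $t\in I$ record the position of a point of $\mathbb R^s$ relative to $|I|$ halfspaces. As $y$ varies, they take at most $(e|I|/s)^s\le2^{|I|/10}$ values. A uniform string is within Hamming distance $|I|/4$ of a given string with probability at most $e^{-|I|/8}$. So for at least half of all $y$, at least $|I|/4$ guesses are wrong.

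Each wrong guess costs at least $1/(2j)$. Therefore
$$\frac1n\sum_t\|f_t-h_t\|_1\ge\sum_{j=1}^q\frac1{32qj}\ge\frac L{32q}\ge c\,\epsilon\log m\log\frac1\epsilon .$$
This bound survives averaging over a random space, and $2^{m^{1/15}}\le n/(200q)$ for large $q$. □

### 6.2 THE EUCLIDEAN FACTOR

The factor $\sqrt{\log m}$ is already necessary for the uniform distribution on a cube.

**Theorem 4** *Let $P$ be uniform on $X=[0,1/\sqrt k]^k$, let $\mathcal F=\mathrm{Lip}(X)$, and let $m=4^k$. Then $R_m\le1/(\pi k)$ and $T_s\ge s^{-1/k}/(8e\sqrt k)$. In particular, $T_s\ge c\,4^{-b}\sqrt{\log m}\,R_m$ whenever $s\le m^b$.*

*Proof:* We work on $[0,1]^k$ and divide both errors by $\sqrt k$ at the end.

The orthonormal cosine coefficients of a 1-Lipschitz function satisfy $\sum_\xi\pi^2|\xi|^2\hat f(\xi)^2\le1$, where $\xi$ ranges over nonnegative integer vectors. Keeping the terms with $|\xi|^2\le k$ gives error at most $1/(\pi\sqrt k)$. There are at most $\binom{2k}k\le m$ such terms.

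An $\ell_1$-ball of radius $ak$ has volume at most $(2ea)^k$. With $a=(2s)^{-1/k}/(2e)$, any $s$ such balls cover at most half of the cube. So every table of size $s$ has average error at least $a/2$ on the $k$ coordinate functions. □

### 6.3 UNKNOWN DISTRIBUTIONS

Euclidean clustering, as used in [16], needs no advance knowledge of $P$. By Corollary 1, its quantization error with $O(m)$ centers is within a factor $O(\sqrt{k\log m})$ of $R_m$. A loss of order $\sqrt k$ is unavoidable for any learner that has only polynomially many examples from which to discover $P$.

**Theorem 5** *For each integer $a\ge1$ there are $c_a,C_a>0$ such that the following holds for all large $k$. Let $X$ be a ball of diameter 1 in $\mathbb R^{2k}$. For every learner that receives $k^a$ noiseless random examples and is not told $P$, there is a distribution $P$ on $X$ for which $\mathrm{Lip}(X)$ has $T_2\le C_a/\sqrt k$, while the learner has expected error at least $c_a$ on some $f\in\mathrm{Lip}(X)$.*

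The proof is in the appendix.

## 7 CONCLUSIONS

For difference classes, a known input distribution, and absolute error, choosing an encoder in advance and storing one number per cell is optimal up to logarithmic factors. Quantization does capture the memory requirement, provided that distances are measured by the functions of the class.

The choice of error measure matters. For functions of bounded variation on an interval, tables with $m$ cells have root-mean-square error $\Omega(m^{-1/2})$ on a randomly placed step. Piecewise constant functions with $m$ free breakpoints have error $O(1/m)$.

Several problems remain open. Algorithm *TC* is efficient for an explicit prior on a finite input space, but Lemma 1 is only an existence statement, and we would like to know for which classes the randomized encoder can be found efficiently. We also do not know whether randomization is necessary, or whether higher-order systems can remove the factor $\sqrt{\log m}$ in the Euclidean case.

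## Appendix: Proof of Theorem 5

Let $t=3a+3$ and $\eta=1/(10\sqrt t)$. On the unit sphere of $\mathbb R^k$ define
$$G(z)=k^{-1/2}\,\mathbf T z^{\otimes t},$$
where $\mathbf T$ is a $k\times k^t$ standard Gaussian matrix. The coordinates of $G$ are independent Gaussian fields with covariance $\langle z,z'\rangle^t/k$.

Let $P_G$ be the law of $(z,\sigma G(z))$, where $z$ and the sign $\sigma$ are uniform. Let $f_G$ be the distance to the graph of $G$, truncated at $\eta$. We rescale at the end by a factor depending only on $a$.

We use Chevet's inequality [24, Section 8.7] in the form
$$\mathbf E\sup_{v\in V}|\mathbf Tv|\le\mathbf E\sup_{v\in V}\langle g,v\rangle+\sqrt k\,\sup_{v\in V}|v|,$$
where $g$ is a standard Gaussian vector. The map $z\mapsto z^{\otimes t}$ is $\sqrt t$-Lipschitz on the sphere. By the Sudakov–Fernique inequality, it increases Gaussian widths by at most that factor. So for fixed $z$ and any $u>0$,
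$$\mathbf E\sup_{|z'-z|\le u}|G(z')-G(z)|\le2u\sqrt t.\tag{6}$$

*Two cells suffice.* The tangential derivative $G'(z)$ is a $k\times(k-1)$ matrix of independent $N(0,t/k)$ entries, so its operator norm satisfies $\mathbf E\|G'(z)\|^2\le Ct$. By (6) and Markov's inequality, with probability at least $0.9$ we have both
$$\sup_z|G(z)|\le C\sqrt t\qquad\text{and}\qquad\mathbf E_z\|G'(z)\|^2\le Ct.$$
Call such a map $G$ *good*.

The Poincaré inequality on the sphere states that $\mathrm{Var}\,F\le\mathbf E|\nabla F|^2/(k-1)$. For good $G$, every 1-Lipschitz function therefore has variance at most $Ct/k$ given $\sigma$. Almost surely $G\ne0$ almost everywhere, so $\sigma$ is a function of the input. The encoder that outputs $\sigma$ has distortion at most $C\sqrt{t/k}$.

*The label is determined by $\sigma$.* If $\sigma=1$, the label is 0. Now fix $z$. By (6) and Gaussian concentration, except with probability $e^{-ck}$ we have $|G(z)|\ge\frac12$, and $|G(z')-G(z)|\le\frac12$ whenever $|z'-z|\le\eta$. For all these $z'$ we then have $|G(z')+G(z)|\ge\frac12>\eta$. So the label of $(z,-G(z))$ is $\eta$.

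*The sign cannot be predicted.* Let $z_0$ belong to the test point and $z_1,\dots,z_{k^a}$ to the sample. With probability $1-o(1)$, all inner products between distinct $z_i$ are at most $k^{-1/3}$ in absolute value. The matrix $\Sigma=(\langle z_i,z_j\rangle^t)$ then satisfies
$$\|\Sigma-I\|_F^2\le(k^a+1)^2k^{-2t/3}\le4/k^2.$$
Given the $z_i$, the law of the vectors $G(z_i)$ therefore has Kullback–Leibler divergence at most $k\|\Sigma-I\|_F^2\le4/k$ from the law of independent $N(0,I/k)$ vectors.

Up to total variation distance $o(1)$, we may thus assume that the $G(z_i)$ are independent and that the labels are $\eta\,\mathbf 1[\sigma_i=-1]$. In that experiment $\sigma_0$ is independent of the sample and of the test input, so the expected error is at least $\eta/2$.

We may clip the learner's predictions to $[0,\eta]$. Its error, averaged over $G$, is then at least $\eta/2-o(1)$, and the maps that are not good contribute at most $\eta/10$. So for some good $G$ the error is at least $\eta/3$. Dividing inputs and labels by $C\sqrt t$ places every good $P_G$ in a ball of diameter 1 and completes the proof. □
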